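# No High-Error Local Minima via Spectrum Preservation: Deep Many-Class Networks of Near Square-Root Width on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

POET trains a network by rotating each weight matrix on both sides, which freezes its singular values. We identify a setting in which this constraint makes the entire loss landscape benign at nearly the smallest possible model size. Consider an ordinary multilayer perceptron of fixed depth and width $d$, with an activation such as SiLU, GELU or tanh and a $K$-class softmax output. It is trained with cross-entropy on $n$ standard Gaussian inputs in $\mathbb R^d$. Suppose that the frozen spectra are nondegenerate, as under Gaussian or orthogonal initialization. Suppose also that $d\ll n\ll d^2$, that $K\ll d$, and that each class holds a fraction $\ll1$ of the samples, where $\ll$ requires a polylogarithmic gap. We prove that with high probability, simultaneously for all such labelings, every local minimum and every approximate second-order critical point has vanishing training error. Perturbed gradient descent on the rotations therefore reaches vanishing error in polynomial time from any weights with these spectra. The width, about $\sqrt n$, is optimal up to logarithmic factors. The conclusion can fail when spectrum preservation is replaced by weight decay or norm constraints.

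## 1 Introduction

Constraining the spectrum of weight matrices has become a practical way to train large language models. Qiu et al. [1] introduced POET, which writes each weight matrix as $RW_0P$ and learns only the orthogonal factors $R$ and $P$. They motivate the method by training stability and generalization. Following earlier work on orthogonal training [2], they also appeal to the principle that diverse neurons are easier to optimize [3].

Their analysis describes the spectra that POET preserves and the rotations that it can express. It does not determine where training can get stuck. The matrices with given singular values form a nonconvex set, so the constraint could itself create bad local minima. *Does freezing the spectrum make a deep network globally trainable?* At a realistic model size, there are two obstacles to an answer.

- **Narrow layers**: Global landscape results for deep nonlinear networks typically need a layer with at least as many neurons as there are samples [4, 5, 6]. A fixed-depth network with about $n$ parameters has width only about $\sqrt n$.
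- **Data-dependent features**: At width about $\sqrt n$, the tangent kernel is known to be well conditioned at random initialization [7]. At an arbitrary critical point, however, every layer has adapted to the data, and the features are no longer independent across samples.

We overcome both obstacles for Gaussian inputs and many classes. Freezing the spectrum fixes the determinant of every hidden matrix, which stops the features from losing their variance. This variance creates a mixed second derivative between rotations of the last hidden layer and rotations of the output layer. With many classes, that derivative has too many independent components for the weights to cancel. It yields negative curvature whenever the output bias is stationary and the error is large.

Our contributions are as follows.

- We prove a global landscape theorem for plain multilayer perceptrons of any fixed depth, with every layer trained (Theorem 1). It assumes Gaussian inputs, a regular activation, nondegenerate spectra, $d\ll n\ll d^2$ and $K\ll d$. The labels may be adversarial, and the guarantee covers the samples of all infrequent classes.
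- Under the same assumptions, when all classes are infrequent, perturbed gradient descent reaches vanishing error in polynomial time from any admissible weights (Corollary 1).
- We show that weight decay and norm constraints do not give the same guarantee, and that the model size is optimal up to logarithms (Propositions 1 and 2).

## 2 From Spectrum Preservation to Feature Preservation

We study a network with $L\ge1$ hidden layers:

$$
h_0=x\in\mathbb R^d,\qquad h_\ell=\phi(W_\ell h_{\ell-1}),\qquad f(x)=U^\top h_L+\beta\in\mathbb R^K .
$$

The weights are $\theta=(W_1,\dots,W_L,U)$, with $W_\ell\in\mathbb R^{d\times d}$ and $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$. POET rotates each matrix on both sides, and the output bias $\beta$ is trained freely. For the last hidden layer we write

$$
z=W_Lh_{L-1},\qquad h=\phi(z),\qquad g=\phi'(z).
$$

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

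**Activations.** We call $\phi\in C^3(\mathbb R)$ *regular* if its first three derivatives are bounded, $\phi'\phi''$ has finitely many zeros, and

$$
\int|\phi'(t)\phi''(t)|^{-\alpha}e^{-t^2}\,dt<\infty\quad\text{for some }\alpha>0 .
$$

SiLU, GELU, tanh and softplus are regular. For each of them, the zeros of $\phi'\phi''$ are simple and its decay is at most Gaussian. ReLU is not regular.

**Spectra.** For $\Lambda\ge1$, let $\Theta_\Lambda$ be the set of *admissible* weights, which satisfy

$$
\|W_\ell\|\le\Lambda,\qquad |\det W_\ell|^{1/d}\ge\Lambda^{-1},\qquad \Lambda^{-1}\le\sigma_{\min}(U)\le\|U\|\le\Lambda .
$$

These conditions involve only singular values, so POET never leaves $\Theta_\Lambda$. The uniform-spectrum initialization of [1] lies in $\Theta_1$. When $K=o(d)$, Gaussian initialization with variance $1/d$ and its normalized version lie in $\Theta_3$ with probability $1-o(1)$. Indeed, $\|W_\ell\|\to2$, $|\det W_\ell|^{1/d}\to e^{-1/2}$, and the singular values of $U$ tend to $1$.

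Throughout, $c,C>0$ depend only on $L,\Lambda,\phi$ and may change from line to line.

**Lemma 1 (Features cannot collapse).** *Let $\phi$ be regular, $\theta\in\Theta_\Lambda$ and $x\sim\mathcal N(0,I_d)$. Every orthogonal projection $\Pi$ of rank at least $d/100$ satisfies*

$$
\mathbb E\|\Pi(z-\mathbb Ez)\|^2\ge cd,\qquad \mathbb E\|\Pi(g-\mathbb Eg)\|^2\ge cd .
$$

The proof is in Appendix B. The lemma holds at every point that POET can reach, however far it is from initialization.

## 3 Benign Landscapes via Orthogonal Equivalence Transformation

### 3.1 General Framework

Given samples $(x_i,y_i)$, let $p_i=\operatorname{softmax}(f(x_i))$ and

$$
\mathcal L(\theta,\beta)=-\sum_{i=1}^n\log p_{i,y_i}.
$$

We always assume that each of the $K\ge2$ classes occurs. A class is *$\eta$-rare* if it has at most $\eta n$ samples. A tied prediction counts as an error.

For skew-symmetric $A,B\in\mathbb R^{d\times d}$, define

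$$
Q(A,B)=\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\mathcal L\big(W_1,\dots,W_{L-1},\,e^{tA}W_L,\,e^{tB}U,\,\beta\big).
$$

We call $(\theta,\beta)$ *nearly stable* if

$$
\|\nabla_\beta\mathcal L\|\le\tfrac14
\quad\text{and}\quad
Q(A,B)\ge-\tfrac14\big(\|A\|_F^2+\|B\|_F^2\big)\ \text{ for all }A,B. \tag{1}
$$

Every local minimum and every second-order critical point of the POET objective is nearly stable.

**Theorem 1.** *Fix $L\ge1$, $\Lambda\ge1$ and a regular activation. Let $d$ be sufficiently large and $\eta\in(0,1)$. Set*

$$
\delta=\eta+\frac dn+\frac{\sqrt n}{d}+\sqrt{\frac Kd},\qquad \varepsilon=\delta^{1/2}\log^{5/4}d,
$$

*and assume $\varepsilon\le1$. Draw $x_1,\dots,x_n$ independently from $\mathcal N(0,I_d)$. With probability at least $1-e^{-d/4}$, the following holds for every labeling in which each class occurs and every nearly stable $(\theta,\beta)\in\Theta_\Lambda\times\mathbb R^K$.*

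1. *At most $C\varepsilon n$ samples from $\eta$-rare classes are misclassified.*
2. *If all classes are $\eta$-rare, the training error is at most $C\varepsilon$, and $\mathcal L/n\le C\sqrt\varepsilon\log d$.*

For example, take $K\approx\log^3d$ classes of equal size and $n\approx d^2/\log^6d$. The network has $O(n\log^6n)$ parameters, and all its local minima have error $o(1)$. The output layer has only about $d\log^3d$ parameters, far fewer than $n$.

With $K\approx d^{a}$ equal classes and $n\approx d^{2-2a}$, where $0<a\le1/3$, the error is $O(d^{-a/2}\log^{5/4}d)$.

### 3.2 Constructing Negative Curvature

The full proof is in Appendix C. We outline it here, suppressing logarithms.

**Step 1: Grouping the classes.** We pack the rare classes into $q\approx\min(1/\eta,n/d)$ groups, each with $O(n/q)$ samples.

**Step 2: Pairing two rotations.** For a neuron and a group, one plane rotation changes the incoming weights of the neuron. A second changes its outgoing weights to the classes in the group.

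**Step 3: The mixed derivative is large.** Suppose that $\epsilon n$ rare samples are misclassified, with $\epsilon\gg\sqrt\delta$. The rotations can then be chosen with average mixed derivative at least of order $\epsilon\sqrt{nd/q}$. For fixed weights and residuals, this fails with probability $\exp(-\Omega(\epsilon^2qd^2))$. The factor $q$ pays for a union bound over all the weights.

**Step 4: The pure derivatives are small.** The logits are linear in $U$, so a trace identity bounds the average output-side curvature by $n/q$. Concentration bounds the average hidden-side curvature by $\delta d$.

**Step 5: Comparing them.** Near stability bounds the squared mixed derivative by the product of the two pure derivatives. This forces $\epsilon^2\lesssim\delta$.

### 3.3 Training from Arbitrary Weights

We use the perturbed Riemannian gradient descent (PRGD) of Criscitiello and Boumal [8]. It takes gradient steps in a tangent space and then retracts to the manifold. On orthogonal groups, this has the form of POET's merge-then-reinitialize loop with full-size blocks and occasional noise.

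**Corollary 1.** *Assume the conditions and the event of Theorem 1, and let all classes be $\eta$-rare. Start from any $\theta\in\Theta_\Lambda$ and $\beta=0$. With suitable parameters, PRGD on the orthogonal factors and the bias visits a point of training error at most $C\varepsilon$ within $\operatorname{poly}(d,\log(1/\rho))$ gradient evaluations, with probability at least $1-\rho$.*

The proof is in Appendix D. The event in Theorem 1 depends only on the inputs. An adversary may therefore inspect the trained network and relabel the same inputs, any number of times. If the classes remain rare and the bias is reset, the same time and error bounds hold for each new task.

## 4 Discussions and Further Insights

The propositions in this section are proved in Appendix D.

**Norm control is not enough.** Weight decay and norm constraints keep the singular values bounded, but they allow the determinant to vanish.

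**Proposition 1.** *Let $\phi$ be regular with $\phi(0)=0$, and let $d\ge2$. Take any dataset in which each class occurs, and let $\beta^\star$ be the vector of log class frequencies.*

1. *If $L\ge2$, then $(0,\beta^\star)$ is a local minimum of $\mathcal L+\lambda\|\theta\|_F^2$ for every $\lambda>0$.*
2. *Let $L\ge4$ and let $a\perp\mathbf 1$ be a unit vector. For any scalars $\kappa_\ell,\kappa$, the unconstrained loss has zero gradient and a positive semidefinite Hessian at $W_\ell=\kappa_\ell\mathbf 1a^\top$, $U=\kappa a\mathbf 1^\top$, $\beta=\beta^\star$.*

*Both networks have constant output, so their error is at least $1-\eta$ when all classes are $\eta$-rare.*

The scalars in part 2 can be chosen to give unit-norm neurons, prescribed Frobenius norms, or prescribed spectral norms. Each of these constraints therefore admits second-order critical points with error near $1$.

**The size is nearly optimal.** With slightly more than $d^2$ samples, even the global minimum is poor.

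**Proposition 2.** *Fix $L,\Lambda$ and a regular activation. Let $n=\lceil d^2\log^2d\rceil$ and $2\le K\le d$, with Gaussian inputs and independent uniform labels. With probability $1-o(1)$, every $(\theta,\beta)\in\Theta_\Lambda\times\mathbb R^K$ has $\mathcal L/n\ge\log K-o(1)$.*

**Connection to direct training.** An unconstrained local minimum also satisfies (1). This remains true with weight decay on the matrices, since rotations preserve the penalty. In the setting of Theorem 1 with rare classes, every high-error local minimum of direct training must therefore lie outside $\Theta_\Lambda$.

**Growing depth.** For plain networks, we do not track how $C$ depends on $L$. Residual connections make this dependence explicit.

**Proposition 3.** *For $\ell<L$, replace the layers by $h_\ell=h_{\ell-1}+L^{-1}\phi(W_\ell h_{\ell-1})$, where $2\Lambda\|\phi'\|_\infty\le L\le d$. Under the other assumptions of Theorem 1, part 1 holds with the bound $C\sqrt L\,\varepsilon n$ and with $C$ independent of $L$.*

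**Limitations.** We prove vanishing training error, not exact interpolation or a test-error bound. The results do not cover attention layers, more classes than neurons, or optimization with small stochastic blocks. They also give no guarantee for frequent classes. A binary labeling can be fitted by splitting each class into many small pseudo-classes, but the landscape of the two-class loss itself remains open.

## 5 Related Work and Concluding Remarks

**Related work.** Xie, Liang and Song [3] bound the loss at stationary points of two-layer networks in terms of neuron diversity. Theirs is the closest idea to ours. Here the required diversity follows from the constraint, at any fixed depth.

For deep networks, the results in [4, 5] and the deep-network theorem in [6] use a layer of width about $n$. Soudry and Carmon [9] reach comparable parameter counts to ours. They treat differentiable minima of piecewise linear networks with multiplicative noise and generic fixed lower layers. Benign landscapes at small width are also known for shallow quadratic networks [10, 11]. Bombari, Amani and Mondelli [7] treat deep networks with about $\sqrt n$ neurons through the tangent kernel at initialization. Without further assumptions, bad local minima are common [12].

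Averaging a Riemannian Hessian over tangent directions is familiar from low-rank semidefinite programming [13]. Combining Gaussian concentration with a union bound over all parameters follows Bubeck and Sellke [14]. We apply that combination to a mixed block of the Hessian.

Empirically, Zheng et al. [15] find that orthogonal equivalence transformations help to preserve plasticity, a phenomenon for which Corollary 1 gives a rigorous example. Hu et al. [16] report that sphere constraints match or exceed orthogonality constraints in language-model pretraining. Proposition 1 is a worst-case separation and does not contradict their findings.

**Concluding remarks.** For fixed-depth networks with Gaussian inputs and many infrequent classes, spectrum preservation rules out high-error local minima at nearly optimal size. The proof uses only the spectral norms and determinants of the hidden matrices, together with the conditioning of the output layer. Natural next questions concern a constant number of classes and structured inputs.

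# Appendix

## A Notation and Standard Tools

We write $a\wedge b=ab^\top-ba^\top$. The product $\odot$ and squares of vectors are entrywise. The vector $a_J$ is $a$ with the coordinates outside $J$ set to zero, and $U_J$ is defined in the same way for rows.

**Gaussian concentration** [17]. If $F$ is an $M$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le M^2$ and

$$
\mathbb P\big(|F-\mathbb EF|>M\sqrt{2t}\big)\le2e^{-t}.
$$

**Bernstein's inequality and nets** [18]. Let $X_i$ be independent and centered, with subexponential norms at most $C$. With probability at least $1-2e^{-t}$,

$$
\Big|\sum_ib_iX_i\Big|\le C\big(\sqrt t\,\|b\|+t\|b\|_\infty\big).
$$

A product of two subgaussian variables is subexponential. The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. The norm of a matrix is at most twice the maximum of its bilinear form over such nets.

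**Matrix Chernoff inequality** [19]. Let $X_j$ be independent positive semidefinite $K\times K$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j\|\le m$. For $t\ge em$,

$$
\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|\ge t\Big)\le K(em/t)^{t/R}.
$$

## B Proof of Lemma 1

Let $\mathsf h$ denote differential entropy. Since $\phi$ is Lipschitz and $\|W_\ell\|\le\Lambda$, every activation and preactivation vector has second moment at most $Cd$. So does $g$.

Suppose that $\mathsf h(Z)\ge-Cd$ and $\mathbb E\|Z\|^2\le Cd$, and let $\psi\in\{\phi,\phi'\}$. By regularity, $\prod_j|\psi'(t_j)|^{-\alpha}e^{-t_j^2}$ has integral at most $e^{Cd}$. Gibbs' inequality for the corresponding density gives

$$
\mathsf h(Z)\le\alpha\,\mathbb E\sum_j\log|\psi'(Z_j)|+\mathbb E\|Z\|^2+Cd .
$$

Hence $\mathbb E\sum_j\log|\psi'(Z_j)|\ge-Cd$.

The zeros of $\psi'$ cut $\mathbb R$ into $N\le C$ intervals. Let $\iota$ record the interval containing each $Z_j$. Given $\iota$, the coordinatewise map $\psi$ is a diffeomorphism, so

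$$
\mathsf h(\psi(Z))\ge\mathsf h(\psi(Z)\mid\iota)\ge\mathsf h(Z)-d\log N+\mathbb E\sum_j\log|\psi'(Z_j)|\ge-Cd .
$$

Also $\mathsf h(W_\ell Z)=\mathsf h(Z)+\log|\det W_\ell|\ge\mathsf h(Z)-d\log\Lambda$. Induction over the layers gives $\mathsf h(z)\ge-Cd$ and $\mathsf h(g)\ge-Cd$.

Now let $Z\in\{z,g\}$ and $m=\operatorname{rank}\Pi\ge d/100$. The component of $Z$ in $\ker\Pi$ has entropy at most $Cd$, by its second moment. Subadditivity and the Gaussian maximum-entropy bound give

$$
-Cd\le\mathsf h(Z)\le\frac m2\log\frac{2\pi e\,\mathbb E\|\Pi(Z-\mathbb EZ)\|^2}{m}+Cd .
$$

Rearranging proves the lemma. $\square$

## C Proof of Theorem 1

The assumption $\varepsilon\le1$ implies $d\le n\le d^2$ and $K\le d/\log^5d$. Set

$$
\mathcal E=d^2\log d,\qquad q=\lfloor\min(1/\eta,\,n/d)\rfloor .
$$

Then $1\le q\le d$, $d\le n/q$ and $1/q\le2\delta$. For each sample, define

$$
r_i=p_i-e_{y_i},\qquad w_i=1-p_{i,y_i},\qquad \nu_i=Ur_i,\qquad \Gamma_i=\operatorname{diag}(p_i)-p_ip_i^\top .
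$$

We have $\|r_i\|_1\le2$, $\operatorname{tr}\Gamma_i\le2w_i$, $0\preceq\Gamma_i\preceq\operatorname{diag}(p_i)$ and $\nabla_\beta\mathcal L=\sum_ir_i$. In this appendix, $z_i,h_i,g_i$ are the values of $z,h,g$ at $x_i$, while $j$ and $l$ index coordinates.

### C.1 Two Reductions

**Bounded inputs.** Precompose the network with the projection onto the ball of radius $2\sqrt d$. This changes no sample, except with probability at most $2ne^{-d/2}$. From now on, $z,h,g$ denote the modified maps. They are globally $C$-Lipschitz and have norm at most $C\sqrt d$. The modification changes them by $O(1)$ in $L^2$, so Lemma 1 still holds for large $d$.

**Finitely many weights.** The quantities $p_i$, $\mathcal L$, $\nabla_\beta\mathcal L$ and the form $Q$ are $d^C$-Lipschitz in $\theta$, uniformly in $\beta$ and the labels. This follows from the bounded derivatives of $\phi$ and of the cross-entropy.

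Take a net $\mathcal N\subset\Theta_\Lambda$ of sufficiently small inverse-polynomial mesh, with $|\mathcal N|\le e^{C\mathcal E}$. Moving a nearly stable point to $\mathcal N$ changes each $w_i$ by at most $1/4$ and $\mathcal L$ by at most $1$. The new point satisfies

$$
\Big\|\sum_ir_i\Big\|\le\tfrac12,\qquad Q(A,B)\ge-\|A\|_F^2-\|B\|_F^2\ \text{ for all }A,B. \tag{2}
$$

A misclassified sample has $w_i\ge1/2$ before the move and $w_i\ge1/4$ after it. It therefore suffices to prove the loss bound and

$$
\sum_{i:\ y_i\text{ is }\eta\text{-rare}}w_i^2\le C\varepsilon n \tag{3}
$$

for all $\theta\in\mathcal N$, $\beta$ and labelings that satisfy (2).

### C.2 Splitting the Hessian

The first derivatives of the logits along $A$ and $B$ are

$$
\dot f_i^A=U^\top(g_i\odot Az_i),\qquad \dot f_i^B=(BU)^\top h_i .
$$

Define

$$
\begin{aligned}
Q_1(A)&=\sum_i\big\langle\nu_i,\ \phi''(z_i)\odot(Az_i)^2+g_i\odot A^2z_i\big\rangle+2\sum_i\langle\dot f_i^A,\Gamma_i\dot f_i^A\rangle+\|A\|_F^2,\\
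Q_2(B)&=\sum_i\langle B^2\nu_i,h_i\rangle+2\sum_i\langle\dot f_i^B,\Gamma_i\dot f_i^B\rangle+\|B\|_F^2,\\
T(A,B)&=\sum_i\langle B\nu_i,\ g_i\odot Az_i\rangle .
\end{aligned}
$$

Apply the chain rule and the bound $\langle a+b,\Gamma_i(a+b)\rangle\le2\langle a,\Gamma_ia\rangle+2\langle b,\Gamma_ib\rangle$. This gives

$$
Q(A,B)+\|A\|_F^2+\|B\|_F^2\le Q_1(A)+Q_2(B)+2T(A,B).
$$

Under (2), the right side is a nonnegative quadratic form. Hence

$$
Q_1\ge0,\qquad Q_2\ge0,\qquad T(A,B)^2\le Q_1(A)\,Q_2(B). \tag{4}
$$

### C.3 Curvature in the Output Layer

Write $\operatorname{tr}Q_2=\sum_{j<l}Q_2(e_j\wedge e_l)$, and let $H$ denote Shannon entropy.

**Lemma 2.** *If $\|\sum_ir_i\|\le1/2$, then*

$$
\operatorname{tr}Q_2\le(d-1)\Big(\sum_iH(p_i)-\mathcal L+C\sum_iw_i+Cd\Big)\le Cdn\log d .
$$

*Proof.* We first bound the bias. Each class $k$ occurs, so $\sum_ip_{i,k}\ge1/2$, and some sample has $p_{i,k}\ge1/(2n)$. Since $\|U^\top h_i\|_\infty\le C\sqrt d$, we obtain

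$$
\max_{k'}\beta_{k'}-\beta_k\le\log(2n)+C\sqrt d\le C\sqrt d . \tag{5}
$$

As $\sum_ir_i\perp\mathbf 1$, it follows that $|\langle\sum_ir_i,\beta\rangle|\le C\sqrt{Kd}\le Cd$.

We have $\sum_{j<l}(e_j\wedge e_l)^2=-(d-1)I$ and $-\langle r_i,f(x_i)\rangle=H(p_i)+\log p_{i,y_i}$. The first term of $Q_2$ therefore contributes

$$
-(d-1)\sum_i\langle r_i,f(x_i)-\beta\rangle\le(d-1)\Big(\sum_iH(p_i)-\mathcal L+Cd\Big).
$$

For every vector $a$, we have $\sum_{j<l}\langle(e_j\wedge e_l)a,h_i\rangle^2\le\|a\|^2\|h_i\|^2$. After diagonalizing $\Gamma_i$, the second term contributes at most

$$
2\Lambda^2\sum_i\operatorname{tr}(\Gamma_i)\|h_i\|^2\le Cd\sum_iw_i .
$$

The third term contributes $d(d-1)$. The last inequality of the lemma uses $H(p_i)\le\log K$ and $d\le n$. $\square$

### C.4 Choosing the Neurons

**Lemma 3.** *For each $\theta\in\mathcal N$, there are a partition $[d]=J\sqcup J_1\sqcup J_2$ and vectors $t_1,\dots,t_K$ supported on $J_2$, all independent of the data, with the following properties.*

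1. *$|J|,|J_1|\ge d/50$.*
2. *$|\mathbb Ez_j|\le C$ and $|U_{jk}|\le C\sqrt{K/d}$ for all $j\in J\cup J_1$ and all $k$.*
3. *$U^\top t_k=e_k$ for all $k$, and $\sum_kt_kt_k^\top\preceq2\Lambda^2I$.*

*Proof.* Let $b_j^\top$ be the rows of $U(U^\top U)^{-1/2}$, so that $\sum_jb_jb_j^\top=I_K$. Since $\sum_j\|b_j\|^2=K$ and $\|\mathbb Ez\|^2\le Cd$, at least $d/2$ indices satisfy both $\|b_j\|^2\le4K/d$ and $|\mathbb Ez_j|\le C$.

Independently assign each such index to $J$ with probability $1/16$ and to $J_1$ with probability $1/16$. Put all remaining indices in $J_2$. Property 2 holds by construction, and property 1 holds with probability $1-o(1)$.

By the matrix Chernoff inequality, $\|\sum_{j\in J\cup J_1}b_jb_j^\top\|\le1/2$ except with probability $K(e/4)^{d/(8K)}=o(1)$. Fix a successful assignment. Then $U_{J_2}^\top U_{J_2}\succeq\frac12U^\top U$, and the columns of $U_{J_2}(U_{J_2}^\top U_{J_2})^{-1}$ satisfy property 3. $\square$

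Let $\mathcal V$ be the space of vectors supported on $J_1$ and orthogonal to $\mathbb Ez$. Its dimension is at least $d/100$. A *test family* consists of vectors $s_{ja}\in\mathcal V$, for $j\in J$ and $a\in[q]$, such that

$$
\sum_{j\in J}s_{ja}s_{ja}^\top\preceq I\ \text{ for each }a,
\qquad
\sum_{a=1}^qs_{ja}s_{ja}^\top\preceq I\ \text{ for each }j. \tag{6}
$$

### C.5 Curvature in the Hidden Layer

**Lemma 4.** *With probability at least $1-e^{-\mathcal E}$, the following holds for all $\theta\in\mathcal N$, all $\beta$ and labelings with $\|\sum_ir_i\|\le1/2$, and all test families:*

$$
\sum_{j,a}Q_1(e_j\wedge s_{ja})\le Cqd^2\,\delta\log^{3/2}d .
$$

*Proof.* Fix $\theta$ and $a$, and write $s_j=s_{ja}$ and $A_j=e_j\wedge s_j$. Since $j\notin J_1$,

$$
A_jz=\langle s_j,z\rangle e_j-z_js_j,\qquad A_j^2=-\|s_j\|^2e_je_j^\top-s_js_j^\top .
$$

Define

$$
\Sigma=\sum_je_js_j^\top,\qquad M=-\sum_jA_j^2,\qquad D_{lj}=\Sigma_{jl}^2 .
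$$

By (6), $\|\Sigma\|\le1$ and $\|M\|\le1$. The row and column sums of $D$ are at most $1$, so $D$ is a contraction in $\ell_1$, $\ell_2$ and $\ell_\infty$. Summed over $j$, the first term of $Q_1(A_j)$ equals $\sum_i\langle\nu_i,\Psi(x_i)\rangle$, where

$$
\Psi=\phi''(z)\odot\big[(\Sigma z)^2+D(z_J)^2\big]-g\odot Mz .
$$

*Clipping.* Each coordinate of $\Sigma z$, $z_J$ and $Mz$ is $C$-Lipschitz. Its mean is bounded by $C$, by Lemma 3 and because $s_j\perp\mathbb Ez$. Clip these three vectors entrywise to $[-\tau,\tau]$, where $\tau=C_0\sqrt{\log d}$, and call the resulting map $\Psi^\tau$. It is $C\tau^2$-Lipschitz, and $\|\Psi^\tau\|\le C\tau^2\sqrt d$.

Let $o_a(x)$ be the joint Euclidean norm of the three clipping errors. This function is $C$-Lipschitz, and $\mathbb Eo_a^2\le1/n$ if $C_0$ is large enough.

A clipping error of size $e$ changes the square of a coordinate by $2\tau e+e^2$. Both $\Psi$ and $\Psi^\tau$ are supported on $J\cup J_1$. Lemma 3 therefore gives, for every $k$,

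$$
|\langle u_k,\Psi-\Psi^\tau\rangle|\le C\tau\,o_a+C\sqrt{K/d}\;o_a^2 . \tag{7}
$$

*Uniform concentration.* Consider

$$
G_1=\Big(\sum_io_a(x_i)^2\Big)^{1/2},\qquad
G_2=\Big(\sum_i\max_k\big\langle u_k,\Psi^\tau(x_i)-\mathbb E\Psi^\tau\big\rangle^2\Big)^{1/2}.
$$

As functions of $(x_1,\dots,x_n)$, they are $C$-Lipschitz and $C\tau^2$-Lipschitz, respectively. Their means are at most $1$ and $C\tau^2\sqrt{n\log d}$.

Both depend on the test family only through $\Sigma$, and both are $d^C$-Lipschitz in $\Sigma$. The possible matrices $\Sigma$ have an inverse-polynomial net of size $e^{C\mathcal E}$. Apply Gaussian concentration and a union bound over this net and $\mathcal N$. With probability at least $1-e^{-\mathcal E}$, simultaneously for all $\theta$ and $\Sigma$,

$$
G_1\le C\sqrt{\mathcal E},\qquad G_2\le C\tau^2\sqrt{\mathcal E}. \tag{8}
$$

*The first term of $Q_1$.* Recall that $\nu_i=\sum_kr_{i,k}u_k$, with $\|r_i\|_1\le2$ and $\|\sum_i\nu_i\|\le\Lambda$. By (7) and (8),

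$$
\begin{aligned}
\sum_i\langle\nu_i,\Psi(x_i)\rangle
&\le2\sqrt n\,G_2+C\tau^2\sqrt d+C\tau\sqrt n\,G_1+C\sqrt{K/d}\,G_1^2\\
&\le C\tau^2\sqrt{n\mathcal E}+C\sqrt{K/d}\,\mathcal E .
\end{aligned} \tag{9}
$$

*The second term of $Q_1$.* For $A=e_j\wedge s_{ja}$, the $k$-th coordinate of $\dot f^A$ is

$$
U_{jk}g_j\langle s_{ja},z\rangle-z_j\langle s_{ja},u_k\odot g\rangle .
$$

The squares of the first expression sum over $j,a$ to at most $C\sum_a(\tau^2+\frac Kdo_a^2)$.

For the second expression, use $z_j^2\le2\tau^2+2(|z_j|-\tau)_+^2$ and $\|u_k\odot g\|\le C$. The first condition in (6) bounds the part containing $\tau^2$ by $Cq\tau^2$. The second condition bounds the remaining part by $C\sum_{j\in J}(|z_j|-\tau)_+^2\le Co_1^2$.

These bounds hold for every $k$, and $\Gamma_i\preceq\operatorname{diag}(p_i)$. By (8), the second term of $Q_1$, summed over $j$ and $a$, is at most

$$
Cqn\tau^2+Cq\frac Kd\,\mathcal E+C\mathcal E . \tag{10}
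$$

The third term of $Q_1$ sums to at most $2qd$. Adding this to (10) and $q$ copies of (9) gives at most

$$
Cqd^2\Big(\frac{\sqrt n}{d}+\sqrt{\frac Kd}+\frac1q\Big)\log^{3/2}d .
$$

Since $1/q\le2\delta$, the lemma follows. $\square$

### C.6 The Mixed Derivative

Let $\gamma\in\mathbb R^{n\times q}$ have rows of $\ell_1$ norm at most $2$. Let $I_1,\dots,I_q\subset[n]$ be disjoint sets of size at most $2n/q$. Define

$$
\omega=\sum_a\sum_{i\in I_a}\gamma_{ia}^2,\qquad
F=\max_{\text{test families}}\ \sum_{j,a}\sum_{i=1}^n\gamma_{ia}\,g_j(x_i)\,\langle s_{ja},z(x_i)\rangle .
$$

**Lemma 5.** *With probability at least $1-e^{-\mathcal E}$, for all $\theta\in\mathcal N$ and all such $\gamma,I_1,\dots,I_q$,*

$$
F\ge d^{3/2}\sqrt{nq}\,\Big(\frac{c\,\omega}{n}-C\varepsilon\Big).
$$

*Proof.* Fix $\theta$, $\gamma$ and the sets $I_a$ before drawing the inputs.

*Lipschitz constant.* For any test family and any $a$, the map $x\mapsto\sum_jg_j(x)\langle s_{ja},z(x)\rangle$ has the form $g^\top\Sigma z$ with $\|\Sigma\|\le1$. It is therefore $C\sqrt d$-Lipschitz. By the row bound on $\gamma$, the nonnegative function $F$ is $C\sqrt{dn}$-Lipschitz in $(x_1,\dots,x_n)$.

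*A candidate family.* Let $v$ be the projection of $z$ onto $\mathcal V$, so that $\mathbb Ev=0$. Put $\tilde g=g_J-\mathbb Eg_J$ and

$$
Y_j(x)=\tilde g_j(x)v(x)-\mathbb E[\tilde g_jv],\qquad S_{ja}=\sum_{i\in I_a}\gamma_{ia}Y_j(x_i)\in\mathcal V .
$$

Let $\mu$ be the largest spectral norm among the matrices $(S_{ja})_{j\in J}$, one for each $a$, and $(S_{ja})_{a\in[q]}$, one for each $j$. Then $S/\mu$ is a test family whenever $\mu>0$. In all cases,

$$
\mu F\ge\sum_{j,a}\sum_i\gamma_{ia}\,g_j(x_i)\,\langle S_{ja},v(x_i)\rangle .
$$

Take expectations. Terms involving two different samples vanish, because each $Y_j$ is centered. Hence

$$
\mathbb E[\mu F]\ge\omega\Big(\mathbb E\big[\|\tilde g\|^2\|v\|^2\big]+\mathbb E\big[\langle\mathbb Eg_J,\tilde g\rangle\|v\|^2\big]-\sum_{j\in J}\|\mathbb E[\tilde g_jv]\|^2\Big).
$$

By Lemma 1, $\|\tilde g\|$ and $\|v\|$ have second moments at least $cd$. They are $C$-Lipschitz, so both exceed $c\sqrt d$ with probability at least $1/2$. The first term in parentheses is thus at least $cd^2$.

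Linear forms of $\tilde g$ and $v$ in unit directions have variance at most $C$. The second term is therefore at most $Cd^{3/2}$ in absolute value, and the third is at most $Cd$. We conclude that

$$
\mathbb E[\mu F]\ge c\,\omega d^2 . \tag{11}
$$

*Normalization.* Evaluate any of the matrices defining $\mu$ on a pair of unit vectors. The result has the form

$$
\sum_ib_i\Big(\langle\zeta,\tilde g(x_i)\rangle\langle\zeta',v(x_i)\rangle-\mathbb E\big[\langle\zeta,\tilde g\rangle\langle\zeta',v\rangle\big]\Big),
$$

with unit vectors $\zeta,\zeta'$. For a matrix with fixed $a$, the coefficients are $b_i=\gamma_{ia}\mathbf 1\{i\in I_a\}$. For a matrix with fixed $j$, we have $\zeta=e_j$ and $b_i=\sum_a\lambda_a\gamma_{ia}\mathbf 1\{i\in I_a\}$, where $\|\lambda\|=1$. In both cases, $\|b\|_\infty\le2$ and $\|b\|^2\le8n/q$.

Apply Bernstein's inequality and a union bound over at most $2d\cdot9^{2d}$ choices of a matrix and net vectors. For all $t\ge0$,

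$$
\mathbb P\Big(\mu>C\sqrt{(d+t)n/q}+C(d+t)\Big)\le e^{-t}.
$$

Since $d\le n/q$, this gives $\mathbb E\mu^2\le Cdn/q$. By (11) and the Cauchy–Schwarz inequality,

$$
(\mathbb EF^2)^{1/2}\ge c\,\omega d^{3/2}\sqrt{q/n}.
$$

*Concentration and union bound.* The variance bound gives $\mathbb EF\ge(\mathbb EF^2)^{1/2}-C\sqrt{dn}$. Thus, for $t\ge1$, with probability at least $1-2e^{-t}$,

$$
F\ge c\,\omega d^{3/2}\sqrt{q/n}-C\sqrt{dnt}.
$$

There are at most $e^{C\mathcal E}$ choices of $\theta$ and $(q+1)^n$ choices of the sets $I_a$. Both $F$ and $\omega$ are $d^C$-Lipschitz in $\gamma$, so a net of $e^{Cnq\log d}$ coefficient matrices suffices. Take $t=C(d^2+nq)\log d$. Then

$$
\sqrt{dnt}\le Cd^{3/2}\sqrt{nq}\,\sqrt{\Big(\frac1q+\frac n{d^2}\Big)\log d}\le Cd^{3/2}\sqrt{nq}\,\varepsilon ,
$$

which proves the lemma. $\square$

### C.7 Completing the Proof

The events of Lemmas 4 and 5 hold, and no input is truncated, with probability at least $1-e^{-d/4}$. Work on this event. Fix $\theta\in\mathcal N$, $\beta$ and a labeling that satisfy (2).

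Assign the rare classes one at a time to groups $\mathcal G_1,\dots,\mathcal G_q$, always choosing a group with the fewest samples. Let $I_a$ be the set of samples with label in $\mathcal G_a$. Then $|I_a|\le n/q+\eta n\le2n/q$.

For independent uniform signs $\xi_1,\dots,\xi_K$, set

$$
\gamma_{ia}=\sum_{k\in\mathcal G_a}\xi_kr_{i,k},\qquad t^{(a)}=\sum_{k\in\mathcal G_a}\xi_kt_k .
$$

The rows of $\gamma$ have $\ell_1$ norm at most $2$, and $\langle t^{(a)},\nu_i\rangle=\gamma_{ia}$. Since $r_{i,y_i}=-w_i$,

$$
\mathbb E_\xi\,\omega=\sum_a\sum_{i\in I_a}\sum_{k\in\mathcal G_a}r_{i,k}^2\ge\sum_{i:\ y_i\text{ rare}}w_i^2 . \tag{12}
$$

For each $\xi$, choose a test family attaining $F$, and put

$$
A_{ja}=e_j\wedge s_{ja},\qquad B_{ja}=e_j\wedge t^{(a)} .
$$

The vector $A_{ja}z_i$ is supported on $\{j\}\cup J_1$, and $B_{ja}\nu_i$ is supported on $\{j\}\cup J_2$. Only coordinate $j$ contributes to $T$, so

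$$
T(A_{ja},B_{ja})=\sum_i\gamma_{ia}\,g_j(x_i)\,\langle s_{ja},z(x_i)\rangle .
$$

Summing over $j$ and $a$ gives $F$. By (4), the Cauchy–Schwarz inequality and Lemma 4,

$$
F^2\le Cqd^2\,\delta\log^{3/2}d\;\sum_{j,a}Q_2(B_{ja}).
$$

Since $Q_2\ge0$, Lemmas 3 and 2 give

$$
\mathbb E_\xi\sum_{j,a}Q_2(B_{ja})\le\sum_{j\in J}\sum_{k=1}^KQ_2(e_j\wedge t_k)\le2\Lambda^2\sum_{j\in J}\sum_{l\in J_2}Q_2(e_j\wedge e_l)\le Cdn\log d .
$$

Therefore $\mathbb E_\xi F\le Cd^{3/2}\sqrt{nq}\,\varepsilon$. Lemma 5 is uniform in $\gamma$, so it applies for every $\xi$. Averaging it and using (12) proves (3), and hence both error bounds.

It remains to bound the loss when all classes are rare. By (3), $\bar w=\frac1n\sum_iw_i\le C\sqrt\varepsilon$. We have $H(p_i)\le w_i\log(eK/w_i)$, and the right side is concave and increasing in $w_i\in[0,1]$. Lemma 2 and $\operatorname{tr}Q_2\ge0$ now give

$$
\frac{\mathcal L}{n}\le\bar w\log\frac{eK}{\bar w}+C\bar w+\frac{Cd}{n}\le C\sqrt\varepsilon\log d ,
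$$

where we used $\varepsilon\ge\max(1/d,\,d/n)$. $\square$

## D Proofs of Corollary 1 and Propositions 1–3

**Proof of Corollary 1.** We use the main theorem of [8] in the following form. Suppose that a nonnegative function on a Riemannian manifold has initial value at most $M$. Suppose that all its pullbacks under a retraction have $M$-Lipschitz gradients and Hessians. Let $0<\zeta\le1\le M$. With probability at least $1-\rho$, PRGD visits a point with gradient norm at most $\zeta$ and pullback Hessian at least $-\sqrt{M\zeta}\,I$. The number of gradient evaluations is polynomial in $M$, $1/\zeta$ and $\log(\dim/\rho)$.

Our manifold is a product of orthogonal groups, with the Frobenius metric, and $\mathbb R^K$. We use the retraction $R\mapsto e^AR$ on each orthogonal factor.

On the event of Theorem 1, every input has norm at most $2\sqrt d$. The initial loss and the first three derivatives of every pullback are then bounded by $M=d^C$. Take $\zeta=1/(16M)$. The visited point lies in $\Theta_\Lambda\times\mathbb R^K$ and satisfies (1), so Theorem 1 applies. $\square$

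**Proof of Proposition 1.** The cross-entropy is Lipschitz in the logits and is unchanged by adding a multiple of $\mathbf 1$. The vector $\beta^\star$ minimizes $\mathcal L(0,\cdot)$.

For part 1, the logits are $\beta+O(\|\theta\|_F^{L+1})$ near $\theta=0$. Thus

$$
\mathcal L(\theta,\beta)\ge\mathcal L(0,\beta^\star)-O(\|\theta\|_F^3),
$$

and the quadratic penalty dominates near the origin.

For part 2, perturb every weight matrix by $O(t)$, and suppose that $h_\ell=O(t^k)$. Then $h_{\ell+1}=b\mathbf 1+O(t^{k+1})$ for some $b=O(t^k)$. Since $a\perp\mathbf 1$ and $\phi(0)=0$, it follows that $h_{\ell+2}=O(t^{k+1})$.

Starting from $h_0=O(1)$, we obtain $h_L=O(t^2)$ for $L\ge4$. The logits therefore equal $\beta$, plus a multiple of $\mathbf 1$, plus $O(t^3)$. The loss can decrease by at most $O(t^3)$, so its gradient vanishes and its Hessian is positive semidefinite. At $t=0$ the logits are constant. $\square$

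**Proof of Proposition 2.** With probability $1-o(1)$, every class occurs and every input has norm at most $2\sqrt d$. For each $\theta$, an optimal bias then exists. By the argument for (5), it can be shifted into $[-C\sqrt d,0]^K$.

Cover $\Theta_\Lambda\times[-C\sqrt d,0]^K$ by $e^{Cd^2\log d}$ points that approximate $\mathcal L$ within $1$ for every labeling. At each fixed point, $\mathbb E_ye^{-\mathcal L}=K^{-n}$. Markov's inequality gives

$$
\mathbb P_y(\mathcal L\le n\log K-t)\le e^{-t}.
$$

A union bound with $t=Cd^2\log d=o(n)$ completes the proof. $\square$

**Proof of Proposition 3.** Let $b=\Lambda\|\phi'\|_\infty$, so that $b/L\le1/2$. Each residual block is a diffeomorphism whose Jacobian has singular values in $[1-b/L,1+b/L]$. The composition of the blocks is therefore $C$-Lipschitz, has norm at most $C\sqrt d$ at the origin, and decreases differential entropy by at most $Cd$. These constants do not depend on $L$. Lemma 1 and the reductions in Appendix C.1 thus hold with constants independent of $L$.

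The only other change is that $|\mathcal N|\le e^{CLd^2\log d}$, so we replace $\mathcal E$ by $L\mathcal E$. The bound in Lemma 4 grows by a factor of at most $L$. The subtracted term in Lemma 5 grows by a factor of at most $\sqrt L$. Appendix C.7 then proves (3) with $\sqrt L\,\varepsilon$ in place of $\varepsilon$. $\square$
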